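# Two-Stage Maximization with Almost No Loss: Gross Substitutes Under a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage maximization uses training functions to shrink a large ground set. The usual guarantees compare the reduced set with the best set of the same size, and do not say how much the reduction itself loses. We bound this loss for monotone gross substitutes objectives under any matroid of rank $r$. The functions are generated by random states of the elements. We assume that every state has conditional probability at least $p$, and that the states are independent or satisfy a weak dependence condition. Keeping at most one random element from the optimum of each of $r\cdot\mathrm{poly}(1/p)$ training functions then preserves, in expectation, a $1-\varepsilon$ fraction of the optimum over the *whole* ground set. The polynomial depends only on $\varepsilon$ and the dependence parameter. No such guarantee holds under unrestricted dependence, or for any nontrivial class defined by curvature and generic submodularity ratio.

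**Keywords:** Two-stage maximization · Matroid constraint · Gross substitutes · Stochastic sparsification

## 1 Introduction

For a set function $f$, write $f(X|Y)=f(X\cup Y)-f(Y)$. The function is submodular if $f(v|X)\ge f(v|Y)$ whenever $X\subseteq Y$ and $v\notin Y$. For monotone $f$, the generic submodularity ratio is the largest $\gamma$, and the curvature is the smallest $\alpha$, such that all these triples satisfy
$$f(v|X)\ge\gamma f(v|Y),\qquad f(v|Y)\ge(1-\alpha)f(v|X).$$

When many related functions must be maximized over a huge set $V$, it pays to discard most of $V$ in advance. Balkanski et al. [3] formalized this as two-stage maximization. Given training functions $f_1,\dots,f_m$ and a constraint family $\mathcal I$, one chooses $S\subseteq V$ with $|S|\le k$ to maximize
$$\frac1m\sum_{i=1}^m\max_{T\subseteq S,\;T\in\mathcal I}f_i(T).\tag{1.1}$$
Stan et al. [19] obtained the ratio $(1-e^{-2})/2$ for monotone submodular functions under a matroid. Chang, Liu, Li and Zhang [9], whose paper is our starting point, study ratios in terms of $\gamma$ and $\alpha$. These ratios are relative to the best set of size $k$, which may itself be much worse than $V$. They leave open when a small set can actually replace $V$.

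Related work on this question assumes that elements are available independently with probability $p$. For matchings, a bounded-degree subgraph preserves a $1-\varepsilon$ fraction of the expected optimum [4,5]. The degree was reduced to a polynomial in $1/p$ in the unweighted case [2], and recently to $O_\varepsilon(1/p)$ in the weighted case [20]. Dughmi, Kalayci and Patel [11] studied matroids, using sets of expected size $O_\varepsilon(r/p)$. Their ratios are $1-\varepsilon$ for a linear objective on one matroid, $3/7-\varepsilon$ on two matroids, and $(1-1/e)^2$ for a submodular objective on one matroid. They also proved that coverage objectives allow no ratio above $1-1/e$ with size independent of $|V|$.

Our main result (Theorem 1) gives the ratio $1-\varepsilon$ for every monotone gross substitutes objective and every matroid, under the regularity condition of Definition 3. The objectives include assignment valuations and weighted matroid rank functions, so weighted matroid intersection is a special case. An element may have several states, such as different weights, and the states may be weakly correlated. Both the size of the reduced set and the number of training functions are linear in $r$ and independent of $|V|$. The dependence on $1/p$ is polynomial, and thus weaker than that of [20] for matchings.

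The first-stage objective is far from submodular here. Already the matching number, as a function of the edge set of a three-edge path, has generic submodularity ratio $0$. Instead of a greedy analysis, we show that some near-optimal fractional solution carries bounded information about the random states per unit of mass. The key estimate is that an entropy penalty of weight $\eta$ gives sensitivity of order $\eta^{-1/2}$, which is integrable at $0$.

Section 2 fixes the model and recalls known tools. Section 3 gives the algorithm, its analysis, a bicriteria consequence for (1.1), and the impossibility results. Section 4 concludes.

## 2 Preliminaries

All ground sets are finite and logarithms are natural. For vectors, $|x|=\sum_u x_u$ and $a(X)=\sum_{u\in X}a_u$. In an expression $X-u+u'$ we allow a *null* element. Adding or removing it does nothing, and all vectors vanish on it.

**Definition 1.** A function $h:2^E\to\mathbb R\cup\{-\infty\}$ is *M♮-concave* if, for all $X,Y$ of finite value and all $u\in X\setminus Y$, there is $u'\in Y\setminus X$, possibly null, with
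$$h(X)+h(Y)\le h(X-u+u')+h(Y+u-u').$$

The finite-valued M♮-concave functions are the *gross substitutes* functions [12]. We call such a function a *valuation* if it is monotone and $h(\emptyset)=0$.

**Definition 2.** Given a valuation $h$ and a matroid on $E$, let $P$ be the independent set polytope, and let $\mathrm{opt}(X)$ be the largest value of an independent subset of $X$. For $x\in\mathbb R_+^E$, $N\in\mathbb Z_+^E$ and an integer $L\ge0$, put
$$\hat h(x)=\max\{\mathbb E\,h(Z):Z\text{ a random set with }\Pr(u\in Z)\le x_u\text{ for all }u\},$$
$$h^{[L]}(N)=\max\Big\{\sum_{j=1}^Lh(X_j):\sum_{j=1}^L\mathbf 1_{X_j}\le N\Big\}.$$

The function $\hat h$ is concave and nondecreasing. If all singletons have value at most $1$, then $\hat h(x)-\hat h(z)\le|x-z|$ for $z\le x$. The following facts are standard [17,18].

**Proposition 1.**

1. *Gross substitutes functions are submodular. They include weighted matroid rank functions. They are closed under restriction, contraction, adding a modular function, and taking the monotone hull $X\mapsto\max_{X'\subseteq X}h(X')$.*
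2. *For a valuation $h$, each difference $h^{[L]}(N+\mathbf 1_u)-h^{[L]}(N)$ is nonincreasing in $N$.*
3. *Let $h$ be M♮-concave and let $\mathcal D(a)$ be the family of maximizers of $h(X)-a(X)$. A member $X$ minimizes a linear function over $\mathcal D(a)$ if no member of the form $X-u+u'$ has smaller value.*
4. *If $z\in P$ is supported on $X$, then $\hat h(z)\le\mathrm{opt}(X)$. A set attaining $\mathrm{opt}(X)$ can be found in oracle-polynomial time.*

We now state the problem. Let $(V,\mathcal I)$ be a matroid of rank $r\ge1$. Each $v\in V$ has its own finite set $U_v$ of *states*. Put $U_T=\bigcup_{v\in T}U_v$ and $U=U_V$, and let $f$ be a valuation on $U$. A random *realization* $R\subseteq U$ contains at most one state of each element. An element with no state in $R$ is unavailable. The realization defines the valuation $f_R(T)=f(R\cap U_T)$ on $V$. We seek a small $S\subseteq V$ for which
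$$F(S)=\mathbb E\max_{T\subseteq S,\;T\in\mathcal I}f_R(T)\tag{2.1}$$
is close to $F(V)$. The training functions are independent copies of $f_R$, given by value oracles.

Write $R_{-v}=R\setminus U_v$. For a function $g\ge0$ of $R$, let $\mathrm{Ent}(g)=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg$. Let $\mathrm{Ent}_v(g)$ be the same quantity conditional on $R_{-v}$.

**Definition 3.** Let $0<p\le1\le A$. The law of $R$ is *$(p,A)$-regular* if:

- **(R1)** $\Pr(u\in R\mid R_{-v})\ge\max\{p,\Pr(u\in R)/A\}$ almost surely, for all $v\in V$ and $u\in U_v$;
- **(R2)** $\mathrm{Ent}(g)\le A\sum_v\mathbb E\,\mathrm{Ent}_v(g)$ for all $g\ge0$.

If the elements are independent and every state has probability at least $p$, the law is $(p,1)$-regular by tensorization of entropy [7]. Ising models with bounded fields and sufficiently small total interaction at each site are also regular, with constants independent of $|V|$; see [8] for (R2).

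Finally, for nonnegative vectors or scalars let
$$D(x\|y)=\sum_u\Big(x_u\log\frac{x_u}{y_u}-x_u+y_u\Big),$$
with the usual conventions at zero. This function is nonnegative and jointly convex.

## 3 Ground Set Reduction Under a Matroid Constraint

We describe the algorithm in Sect. 3.1, analyze it in Sect. 3.2, and examine the assumptions in Sect. 3.3.

### 3.1 Algorithm

The algorithm solves each training instance and keeps at most one element of the solution. It needs no description of the distribution. Sampling according to the marginals of the optimum is also the basis of the sparsifiers in [5,11].

**Algorithm 1.**

```
S ← ∅
for i = 1, ..., m do
    T_i ← a maximizer of f_i over I, found by a fixed deterministic rule
    draw j uniformly from {1, ..., r}
    if j ≤ |T_i| then add the j-th element of T_i to S
end for
Return S
```

### 3.2 Theoretical Analysis

We begin with two consequences of the exchange property.

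**Lemma 1.** *Let $h$ be a valuation and $W\ge0$. If $h(u|C)\le W$ for all $u\in X$, then $h(X|C\cup Y)\ge h(X|C)-W|Y|$ for every $Y$.*

*Proof.* The hypothesis persists when $C$ grows, so it suffices to treat $Y=\{y\}$ with $y\notin C$. Put $g=h(\cdot|C)$ and assume $X\cap C=\emptyset$. If $y\in X$, then $g(X|y)=g(X)-g(y)\ge g(X)-W$. Otherwise, exchange between $\{y\}$ and $X$ gives
$$g(y)+g(X)\le g(u')+g(X+y-u')\le W+g(X+y).\qquad\square$$

**Lemma 2.** (a) *Let $h$ be a valuation, $X\in\mathcal D(a)$ and $X'\in\mathcal D(a')$. If $\psi$ is nondecreasing and $\psi(0)=0$, then*
$$\sum_{u\in X'}\psi(a'_u-a_u)\le\sum_{u\in X}\psi(a'_u-a_u).$$
(b) *Let $B,B'$ be maximum-weight independent sets of a matroid for real weights $b,b'$. If $\chi$ is nonincreasing in its first argument, nondecreasing in its second, and $\chi(0,0)=0$, then*
$$\sum_{u\in B'}\chi(b_u,b'_u)\ge\sum_{u\in B}\chi(b_u,b'_u).$$

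*Proof.* Consider any M♮-concave $h$, and put $\Delta=a'-a$ and $a^\theta=a+\theta\Delta$ for $\theta\in[0,1]$. Call a vector $c$ *compatible* if $\Delta_u\le\Delta_{u'}$ implies $c_u\le c_{u'}$ whenever two sets $Z$ and $Z-u+u'$ lie in the same $\mathcal D(a^\theta)$. By Proposition 1(3), a minimizer of $\Delta$ over $\mathcal D(a^\theta)$ then minimizes $c$. The same holds for maximizers.

The function $\theta\mapsto\max_Z(h(Z)-a^\theta(Z))$ is convex and piecewise linear. Let $X_1,\dots,X_n$ be optimal on its consecutive pieces. At the left end of its piece, $X_j$ minimizes $\Delta$ over the optimal sets. Also, $X_n$ maximizes $\Delta$ over $\mathcal D(a')$. Hence every compatible $c$ satisfies
$$c(X)\ge c(X_1)\ge\dots\ge c(X_n)\ge c(X').$$

For (a), take $c_u=\psi(\Delta_u)$. For (b), let $h$ be $0$ on independent sets and $-\infty$ elsewhere, which is M♮-concave. Take $a=-b$, $a'=-b'$ and $c_u=-\chi(b_u,b'_u)$. If $Z$ and $Z-u+u'$ are both optimal, then $a^\theta_u=a^\theta_{u'}$. So $\Delta_u\le\Delta_{u'}$ implies $b_u\le b_{u'}$ and $b'_u\ge b'_{u'}$, and $c$ is compatible. $\square$

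Next we regularize the second stage. Fix a valuation $h$ with singleton values at most $1$ and a loopless matroid, both on $E\subseteq U$. Fix $w\in\mathbb R^E_{>0}$ and parameters
$$\Lambda=\log(e/p),\qquad0<s\le1,\qquad0<\eta\le1/(4\Lambda).$$
For $X\subseteq E$, let $(x^X,y^X)$ maximize
$$\hat h(x)-\frac1sD(x\|y)-\eta D(x\|w)\tag{3.1}$$
over $x\ge0$ and $y\in P$, both supported on $X$. A maximizer exists because the last term is superlinear, and $x^X$ is unique by strict concavity. We measure changes by
$$d(\xi,\xi')=|\xi-\xi'|\min\{|\log(\xi/\xi')|,\Lambda\},\qquad d(0,0)=0.$$

The next lemma is the central estimate. Testing against truncated differences is a device from the theory of completely accretive operators [6].

**Lemma 3.** *For every $c\in X\subseteq E$,*
$$\sum_u d(x^X_u,x^{X-c}_u)\le13\sqrt{\frac{\Lambda}{s\eta}}\;x^X_c.$$

*Proof.* Write $(x,y)=(x^X,y^X)$. We first check that $x_u>0$ on $X$. Otherwise, mix $(x,y)$ with weight $\theta\to0$ with a feasible pair that is positive on $X$. A zero coordinate gains $\Omega(\theta\log(1/\theta))$ in the last term of (3.1), while everything else loses $O(\theta)$ by concavity. This contradicts optimality. Since $D(x\|y)$ is finite, also $y_u>0$ on $X$. Put
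$$b_u=\frac1s\log\frac{x_u}{y_u},\qquad a_u=b_u+\eta\log\frac{x_u}{w_u}\qquad(u\in X).$$

Optimality in $x$ says that $x$ maximizes $\hat h(x)-a\cdot x$ over $\mathbb R_+^X$. Thus $a\ge0$. Moreover, a random set attaining $\hat h(x)$ lies in $\mathcal D(a)$ almost surely, and its marginal at $u$ equals $x_u$ unless $a_u=0$. Here $\mathcal D$ refers to the restriction of $h$ to $X$.

Optimality in $y$ says that $y$ maximizes the linear function with coefficients $x_u/y_u-1=e^{sb_u}-1$. These have the same order and signs as the $b_u$. So $y$ is a mixture of independent subsets of $X$ of maximum $b$-weight.

Define $x',y',a',b'$ likewise for $X-c$, and set $a'_c=1$ and $b'_c=0$. The same conclusions hold for them on the ground set $X$, because $h(c)\le1$. Let $\Delta$ denote primed minus unprimed quantities. Put $t=2\sqrt{\eta\Lambda/s}$, so that $st\le1$ and $t/2\ge\eta\Lambda$. Let $\psi$ be truncation to $[-t,t]$.

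Averaging Lemma 2(a) gives
$$\sum_{u\in X}\psi(\Delta a_u)\Delta x_u\le0.\tag{3.2}$$
Indeed, $x_u$ exceeds its marginal only if $a_u=0$, and then $\Delta a_u\ge0$, so the excess only lowers the left side. The same holds for $x'_u$, with $\Delta a_u\le0$.

For the matroid, define
$$\chi(\beta,\beta')=\frac1s\min\{e^{s\beta'}-e^{s\beta},\;e^{s\beta'}(1-e^{-st})\}\qquad(\beta'\ge\beta),$$
and extend it by $\chi(\beta',\beta)=-\chi(\beta,\beta')$. It satisfies the hypotheses of Lemma 2(b). For $\beta'\ge\beta$ and $\tau=\psi(\beta'-\beta)$, we have $\chi=e^{s\beta'}(1-e^{-s\tau})/s$. Since $s\tau\le1$ and $\beta'\ge\beta+\tau$,
$$e^{s\beta}(\tau+s\tau^2/3)\le\chi(\beta,\beta')\le e^{s\beta'}(\tau-s\tau^2/3).$$
We have $x_u=y_ue^{sb_u}$ and $x'_u=y'_ue^{sb'_u}$, also for $u=c$. Therefore
$$\chi(b_u,b'_u)\Delta y_u\le\psi(\Delta b_u)\Delta x_u-\frac s3\psi(\Delta b_u)^2(x_u+x'_u).$$
The case $b'_u<b_u$ follows by symmetry. By Lemma 2(b), the left sides have a nonnegative sum. Combining this with (3.2) and bounding the term $u=c$ gives
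$$\sum_{u\in X-c}\Big[\big(\psi(\Delta a_u)-\psi(\Delta b_u)\big)\Delta x_u+\frac s3\psi(\Delta b_u)^2(x_u+x'_u)\Big]\le2t\,x_c.\tag{3.3}$$

For $u\ne c$, the difference $\Delta a_u-\Delta b_u=\eta\log(x'_u/x_u)$ has the sign of $\Delta x_u$. So both terms in each bracket are nonnegative.

- If $|\Delta b_u|\le t/2$, the first term is at least $\min\{\eta|\log(x'_u/x_u)|,t/2\}\,|\Delta x_u|\ge\eta\,d(x_u,x'_u)$.
- Otherwise, the second term is at least $st^2|\Delta x_u|/12\ge\eta\,d(x_u,x'_u)/3$.

Thus (3.3) yields $\sum_{u\ne c}d(x_u,x'_u)\le6tx_c/\eta=12\sqrt{\Lambda/(s\eta)}\,x_c$. The remaining term is $d(x_c,0)=\Lambda x_c\le\sqrt{\Lambda/(s\eta)}\,x_c$. $\square$

**Lemma 4.** *If $R$ is $(p,A)$-regular and $x=x^{R\cap E}$, then*
$$\sum_u\mathrm{Ent}(x_u)\le13A\sqrt{\frac\Lambda{s\eta}}\;\mathbb E|x|.$$

*Proof.* Fix $u$ and $v$, and condition on $R_{-v}$. Put $g=x_u$ and $g_0=x_u^{R_{-v}\cap E}$, so $g_0$ is a constant. Write $g=g_1+g_2$, where $g_2=(g-g_0)\mathbf 1[g>e^\Lambda g_0]$. Entropy is convex and positively homogeneous, hence subadditive.

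We have $g_1\le e^\Lambda g_0$. Also $D(g_1\|g_0)\le(g_1-g_0)\log(g_1/g_0)$, and $D(g_1\|g_0)\le g_0-g_1$ when $g_1\le g_0$. Hence
$$\mathrm{Ent}_v(g_1)\le\mathbb E\,D(g_1\|g_0)\le\mathbb E\,d(g_1,g_0).$$
If $g_0=0$, then $g_1=0$ and this is trivial.

The function $g_2$ vanishes when $v$ is unavailable, and every other outcome has probability at least $p$. So $g_2\le\mathbb Eg_2/p$, and $\mathrm{Ent}_v(g_2)\le\Lambda\,\mathbb Eg_2$. Adding the two bounds gives $\mathrm{Ent}_v(g)\le\mathbb E\,d(g,g_0)$.

Removing the conditioning and applying (R2), we get
$$\sum_u\mathrm{Ent}(x_u)\le A\,\mathbb E\sum_{c\in R\cap E}\sum_ud\big(x_u^{R\cap E},x_u^{(R\cap E)-c}\big).$$
Lemma 3 completes the proof. $\square$

We can now replace any random solution by a fractional one that never greatly exceeds the marginals of the original.

**Lemma 5.** *Let $R$ be $(p,A)$-regular and $0<\delta\le1$. Consider a matroid and a valuation $h$ on $E\subseteq U$, with singleton values at most $1$. Let $T=T(R)\subseteq R\cap E$ be an independent set, and put $q_u=\Pr(u\in T)$. Then there is $z=z(R)\in P$, supported on $R$, such that*
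$$z\le e^{1+507A^2\Lambda/\delta^3}q\qquad\text{and}\qquad\mathbb E\,h(T)-3\delta|q|\le\mathbb E\,\hat h(z)\le|q|.$$

*Proof.* Delete from $E$ all $u$ with $q_u=0$, which removes all loops. Set $s=\delta$ and $C=13A\sqrt{\Lambda/\delta}$. Define
$$\Phi(\eta)=\max\;\mathbb E\Big[\hat h(x)-\frac1\delta D(x\|y)-\eta D(x\|q)\Big]\quad\text{subject to }\mathbb Ex=q.$$
Here $x\ge0$ and $y\in P$ are functions of $R$, supported on $R\cap E$. The maximum is attained by compactness and upper semicontinuity. The choice $x=y=\mathbf 1_T$ shows that $\liminf_{\eta\to0}\Phi(\eta)\ge\mathbb E\,h(T)$.

This concave program has a feasible point in the relative interior of its domain: take $x_u=q_u/\Pr(u\in R)$ on $R\cap E$, and take $y$ small and positive there. Hence the constraint $\mathbb Ex=q$ has a Lagrange multiplier $\lambda$. The Lagrangian separates over realizations. Up to a constant, each part is (3.1) with $w_u=q_ue^{-\lambda_u/\eta}$. For $\eta\le1/(4\Lambda)$, Lemma 4 therefore shows that the maximizer satisfies
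$$\mathbb E\,D(x\|q)=\sum_u\mathrm{Ent}(x_u)\le C\eta^{-1/2}|q|.\tag{3.4}$$

Using the maximizer for $\eta/2$ in the program for $\eta$ gives $\Phi(\eta)\ge\Phi(\eta/2)-C\sqrt{\eta/2}\,|q|$. Iterating and summing the geometric series,
$$\Phi(\eta)\ge\mathbb E\,h(T)-3C\sqrt\eta\,|q|.$$
Take $\eta=(\delta/(3C))^2\le1/(4\Lambda)$. The maximizer then satisfies
$$\mathbb E\Big[\hat h(x)-\frac1\delta D(x\|y)\Big]\ge\mathbb E\,h(T)-\delta|q|,\qquad\mathbb E\,D(x\|q)\le\frac{507A^2\Lambda}{\delta^2}|q|.$$

Let $\log K_0=1+507A^2\Lambda/\delta^3$ and $z=\min\{x,y,K_0q\}$ coordinatewise, so $z\in P$. For $y_u\le x_u$ we have $D(x_u\|y_u)\ge(x_u-y_u)^2/(2x_u)$. For $x_u>K_0q_u$ we have $D(x_u\|q_u)\ge x_u(\log K_0-1)$. Consequently,
$$x_u-z_u\le(x_u-y_u)^++(x_u-K_0q_u)^+\le\frac{D(x_u\|y_u)}\delta+\frac{\delta x_u}2+\frac{D(x_u\|q_u)}{\log K_0-1}.$$
The claim follows by taking expectations in $\hat h(x)-|x-z|\le\hat h(z)\le|x|$. $\square$

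The next lemma rounds a fractional solution by oversampling. Its last step follows the correlation argument used for monotone contention resolution schemes [10].

**Lemma 6.** *Let $h$ be any valuation, $z\in P$, and $L\ge1$ an integer. If $Q$ contains each $u$ independently with probability at least $1-e^{-Lz_u}$, then*
$$\mathbb E\,\mathrm{opt}(Q)\ge\big(1-\sqrt{2/L}\big)\hat h(z).$$

*Proof.* We may assume $z>0$. Let $N^\lambda$ have independent Poisson coordinates with means $\lambda z_u$, and put $\kappa=1-1/\sqrt{2L}$. We first show that every valuation $g$ satisfies
$$\mathbb E\,g^{[L]}(N^L)\ge\kappa L\,\hat g(z).\tag{3.5}$$
Let $\varphi(j,\lambda)=\mathbb E\,g^{[j]}(N^\lambda)$, and let $Z$ be an independently drawn random set attaining $\hat g(z)$. By Proposition 1(2),
$$g^{[j-1]}(N)+g(Z)\le g^{[j]}(N+\mathbf 1_Z)\le g^{[j]}(N)+\sum_{u\in Z}\big(g^{[j]}(N+\mathbf 1_u)-g^{[j]}(N)\big).$$
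Taking expectations gives $\varphi(j-1,\lambda)+\hat g(z)\le\varphi(j,\lambda)+\partial_\lambda\varphi(j,\lambda)$. The same proposition shows that $\varphi$ is concave in $\lambda$. So for integers $j,\lambda\ge1$,
$$2\varphi(j,\lambda)\ge\hat g(z)+\varphi(j-1,\lambda)+\varphi(j,\lambda-1).$$
Induction on $j+\lambda$ now gives
$$\varphi(j,\lambda)\ge\tfrac12\hat g(z)\Big(j+\lambda-\sqrt{(j-\lambda)^2+j+\lambda}\Big).$$
Indeed, the right side is nonpositive when $j\lambda=0$, and the inductive step is concavity of the square root. Setting $j=\lambda=L$ proves (3.5).

Write $N=N^L$ and fix an order of the ground set. Let $N_{\le u}$ and $N_{<u}$ be the restrictions of $N$ to the corresponding initial segments. Put
$$\mu_u=h^{[L]}(N_{\le u})-h^{[L]}(N_{<u}),\qquad\omega_u=\frac{\mathbb E\mu_u}{Lz_u}.$$
Let $N'\le N$ be the integral vector in $LP$ chosen greedily, in a fixed order of nonincreasing $\omega$. It maximizes $\omega\cdot N'$ among such vectors. Applying (3.5) to the $\omega$-weighted rank function, and then to $h$, gives
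$$\mathbb E[\omega\cdot N']\ge\kappa L\,\omega\cdot z=\kappa\,\mathbb E\,h^{[L]}(N)\ge\kappa^2L\,\hat h(z).$$

By the matroid union theorem, the $N'_u$ are successive increments of $\mathrm{rank}^{[L]}$ along the greedy order. By Proposition 1(2), both $N'_u/N_u$ and $\mu_u/N_u$ are therefore nonincreasing in $N$ on $\{N_u\ge1\}$. The same proposition gives
$$h^{[L]}(N')\ge\sum_{u:N_u\ge1}\frac{N'_u}{N_u}\mu_u.$$
Biasing the law of $N$ by $N_u$ gives the law of $N+\mathbf 1_u$, which is again a product law. Harris's inequality [7] under this law shows that the $u$-th summand has expectation at least $\omega_u\mathbb EN'_u$. Hence $\mathbb E\,h^{[L]}(N')\ge\kappa^2L\hat h(z)$.

Finally, couple $Q$ so that it contains the support of $N$. Proposition 1(4) gives $h^{[L]}(N')/L\le\hat h(N'/L)\le\mathrm{opt}(Q)$, and $\kappa^2\ge1-\sqrt{2/L}$. $\square$

**Lemma 7.** *In the setting of Lemma 5, allow singleton values up to $W>0$, and put $K=(e/p)^{512A^2/\delta^3}$. Let $Q$ be independent of $R$ and contain each $u$ independently with probability at least $1-e^{-Kq_u}$. Then*
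$$\mathbb E\,\mathrm{opt}(R\cap Q\cap E)\ge\mathbb E\,h(T)-4\delta W\,\mathbb E|T|.$$

*Proof.* Scale so that $W=1$. Take $z$ from Lemma 5 and $L=\lceil2/\delta^2\rceil$, so that $Lz\le Kq$. Apply Lemma 6 for each fixed $R$. The additional loss is at most $\delta\,\mathbb E\hat h(z)\le\delta|q|$, and $|q|=\mathbb E|T|$. $\square$

It remains to make the error multiplicative. We separate scales, as is done for weighted matchings in [13]. The scale of a state depends on the other states chosen, so we first contract a greedy solution of an independent realization.

**Theorem 1.** *Let $f$ be a valuation, let the matroid have rank $r$, and let $R$ be $(p,A)$-regular. There is an absolute constant $c_0$ such that, for every $\varepsilon\in(0,1)$ and*
$$m\ge r\,(e/p)^{2^{c_0A/\varepsilon}},$$
*Algorithm 1 returns a set $S$ with $|S|\le m$ and $\mathbb E\,F(S)\ge(1-\varepsilon)F(V)$.*

*Proof.* Lift the matroid to $U$ by making the states of each element parallel copies of it. Then $\mathrm{OPT}:=F(V)=\mathbb E\,\mathrm{opt}(R)$. Let $T=T(R)\subseteq R$ consist of the realized states of the maximizer computed by the algorithm, and put $q_u=\Pr(u\in T)$. Set
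$$\ell=\lceil48A/\varepsilon\rceil,\qquad\delta=\varepsilon2^{-\ell}/12,\qquad K=(e/p)^{512A^2/\delta^3}.$$
Let $Q$ be independent of $R$ and contain each state $u$ independently with probability $1-e^{-Kq_u}$. We first prove
$$\mathbb E\,\mathrm{opt}(R\cap Q)\ge(1-2\varepsilon/3)\,\mathrm{OPT}.\tag{3.6}$$

*Step 1: choosing the scales.* Run the greedy algorithm for $f$ and the matroid on a set $X$, breaking ties by a fixed order. Its gains are nonincreasing. Let $G_W(X)$ consist of the states chosen with gain greater than $W$. Every $u\in X$ is spanned by $G_W(X)$ or satisfies $f(u|G_W(X))\le W$. Also,
$$\sum_{i\in\mathbb Z}2^i|G_{2^i}(X)|\le2\,\mathrm{opt}(X).$$

Let $R'$ be a copy of $R$, independent of $(R,Q)$. Averaging over residues modulo $\ell$, we find thresholds $W_j=2^{i_0+\ell j}$ such that $H_j=G_{W_j}(T)$ and $Y_j=G_{W_j}(R')$ satisfy
$$\sum_{j\in\mathbb Z}W_j\,\mathbb E\big(|H_j|+|Y_j|\big)\le4\,\mathrm{OPT}/\ell.\tag{3.7}$$
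Put $T_j=H_{j-1}\setminus H_j$. Then $f(u|H_j)\le W_j$ for $u\in T_j$, and
$$f(T)=\sum_jf(T_j|H_j),\qquad\sum_jW_j|T_j|\le2^\ell f(T).\tag{3.8}$$
From now on, $j$ ranges over the finitely many indices for which $T_j$ can be nonempty.

*Step 2: few large states survive contraction.* Let $B_j$ be the set of states $u$ that are not spanned by $Y_j$ and satisfy $f(u|Y_j)>W_j$. A sampling argument in the spirit of [15] gives
$$\mathbb E|B_j\cap R|\le(1+A)\,\mathbb E|Y_j|.\tag{3.9}$$
To see this, note first that the sets $U_v$ meeting $Y_j$ contribute at most $|Y_j|$ states to $R$.

Now suppose $u\in B_j\cap U_v$ and $Y_j\cap U_v=\emptyset$. Obtain $R''$ from $R'$ by resampling $v$ conditionally on $R'_{-v}$, so that $R''$ has the law of $R$. If $u\in R''$, then $u\in G_{W_j}(R'')$. Otherwise we would have $G_{W_j}(R'')=G_{W_j}(R'_{-v})=Y_j$, which contradicts $u\in B_j$. By (R1),
$$\Pr(u\in B_j,\;Y_j\cap U_v=\emptyset)\,\Pr(u\in R)\le A\Pr\big(u\in G_{W_j}(R)\big).$$
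Summing over $u$ proves (3.9).

*Step 3: solving each scale.* Fix $R'$. On $E_j=\{u\notin Y_j:f(u|Y_j)\le W_j\}$, consider the matroid obtained by contracting $Y_j$, together with the valuation
$$h_j(X)=\max_{X'\subseteq X}\big(f(X'|Y_j)-4W_{j-1}|X'|\big).$$
Its singleton values are at most $W_j$. Let $O_j$ be the optimum of this instance on $R\cap Q\cap E_j$.

Delete at most $|Y_j|$ states from $T_j$ to make it disjoint from $Y_j$ and independent after the contraction. Then delete its states in $B_j$. The remaining set $T'_j$ lies in $E_j$. Submodularity and Lemma 1 give
$$f(T'_j|Y_j)\ge f(T'_j|H_j\cup Y_j)\ge f(T_j|H_j)-W_j\big(2|Y_j|+|B_j\cap R|\big).$$
Also $|T'_j|\le|H_{j-1}|$. Averaging over $R$ and $R'$ and using (3.7)–(3.9), we obtain
$$\sum_j\mathbb E\,h_j(T'_j)\ge(1-16A/\ell)\,\mathrm{OPT}.$$
For each fixed $R'$, the marginals of $T'_j\subseteq T$ are at most $q$. So Lemma 7 applies at every scale with the same $Q$. Together with (3.8), it gives
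$$\sum_j\mathbb E\,O_j\ge(1-16A/\ell-4\delta2^\ell)\,\mathrm{OPT}\ge(1-2\varepsilon/3)\,\mathrm{OPT}.$$

*Step 4: merging the scales.* Choose independent sets $X_j\subseteq R\cap Q\cap E_j$ with
$$O_j=f(X_j|Y_j)-4W_{j-1}|X_j|.$$
Build an independent set $Z$, starting from $\emptyset$ and processing $j$ in decreasing order. At step $j$, matroid augmentation lets us add a set $X'_j\subseteq X_j$ that omits at most $|Z|$ states. By submodularity and Lemma 1,
$$f(X'_j|Z)\ge f(X'_j|Y_j\cup Z)\ge f(X_j|Y_j)-2W_j|Z|.$$
At that moment $|Z|\le\sum_{i>j}|X_i|$. Since $\sum_{j<i}W_j\le2W_{i-1}$, the final set has value at least $\sum_jO_j$. This proves (3.6).

*Step 5: the algorithm.* Each iteration selects the element of a realized state, and the selected state is $u$ with probability $q_u/r$. Suppose the number of iterations were an independent Poisson variable $m'$ with mean $Kr$. Then the set of selected states would have the law of $Q$, and the output would satisfy $\mathbb EF(S)\ge\mathbb E\,\mathrm{opt}(R\cap Q)$.

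If $m\ge3Kr/\varepsilon$, then $\Pr(m'>m)\le\varepsilon/3$ by Markov's inequality. Since $F$ is monotone and at most $\mathrm{OPT}$, using $m$ iterations loses at most a further $\varepsilon\,\mathrm{OPT}/3$. Finally, $3K/\varepsilon\le(e/p)^{2^{c_0A/\varepsilon}}$ for an absolute constant $c_0$. $\square$

Lemma 6 also gives a guarantee for (1.1) without any distributional assumption.

**Theorem 2.** *Let $f_1,\dots,f_m$ be rational-valued valuations on $V$, let $\mathcal I$ be a matroid, and let $\varepsilon\in(0,1)$. A randomized oracle-polynomial algorithm finds $S$ with $\mathbb E|S|\le\lceil2/\varepsilon^2\rceil k$ whose expected value in (1.1) is at least $1-\varepsilon$ times that of the best set of size $k$.*

*Proof.* Maximize $\frac1m\sum_i\hat f_i(z^i)$ subject to $z^i\in P$, $z^i\le x$ and $|x|\le k$. This is a relaxation of (1.1). The ellipsoid method solves it, because a gross substitutes function minus a linear function can be maximized greedily [18]. Include each $v$ independently with probability $\min\{1,Lx_v\}$, where $L=\lceil2/\varepsilon^2\rceil$, and apply Lemma 6 to each $z^i$. $\square$

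### 3.3 Limits of Ground Set Reduction

Condition (R2) cannot be dropped from Theorem 1. Nor can gross substitutes be replaced by bounds on $\gamma$ and $\alpha$, except in the modular case $\gamma=1$, $\alpha=0$. Part (a) below uses the induced matching obstruction known from [1,14], and part (c) adapts the impossibility result of [11].

**Theorem 3.** *For all $K,\varepsilon>0$ there are instances of each of the following kinds in which every $S$ with $|S|\le Kr$ has $F(S)\le(\rho+\varepsilon)F(V)$.*

(a) *The function $f$ is a valuation, (R1) holds with a given $p<1/2$ and $A=1/p$, and $\rho=2(1+p)/3$.*

(b) *The function $f$ has curvature $0$ and a given generic submodularity ratio $\gamma\in(0,1)$, and $\rho=2\gamma/(1+\gamma)$.*

(c) *The function $f$ is submodular with curvature at most a given $\alpha\in(0,1]$, and $\rho=1-\alpha/4$.*

*In (b) and (c), $f$ is monotone, the constraint is $|T|\le r$, and elements are available independently with probability $1/4$.*

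*Proof.* In all three examples each element has one state.

(a) Take the $t$-dimensional cube, with $n=2^t$ vertices, and attach a pendant edge to each vertex. This graph is bipartite, and $V$ is its edge set. Let $f$ count distinct left endpoints, and let the matroid allow one edge at each right vertex. Then $r=n$ and $\mathrm{opt}$ is the matching number.

Classify the cube edges by their direction and by the parity of the other coordinates. This partitions them into $2t$ induced matchings of size $n/4$. Draw one of these, $J$, uniformly. Pendant edges at vertices covered by $J$ are available independently with probability $p$. All other edges are available. Then (R1) holds and $F(V)\ge n/2+n/4$.

At most $n/2$ edges of a matching touch cube vertices not covered by $J$. Each of its other edges belongs to $J$ or is pendant at a vertex covered by $J$. Thus
$$F(S)\le n/2+pn/2+Kn/(2t).$$
Now let $t\to\infty$.

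(b), (c) Let $V$ consist of disjoint blocks $V_1,\dots,V_N$ of even size $r$. As $N\to\infty$, some block is entirely available with probability tending to $1$. At most $2K$ blocks meet $S$ in more than $r/2$ elements. By Hoeffding's inequality, with probability at least $1-2Ke^{-r/8}$, no block has more than $r/2$ available elements of $S$. Call this event $\mathcal G$.

For (b), take
$$f(X)=\gamma|X|+(1-\gamma)\sum_i(|X\cap V_i|-r/2)^+.$$
Its marginals are nondecreasing and take the values $\gamma$ and $1$. A full block is worth $(1+\gamma)r/2$. On $\mathcal G$, every feasible available subset of $S$ is worth at most $\gamma r$.

For (c), take
$$f(X)=(1-\alpha)|X|+\alpha r\Big(1-\prod_i\big(1-|X\cap V_i|/r\big)\Big).$$
It is submodular, with marginals in $[1-\alpha,1]$, and a full block is worth $r$. Since $1-\xi\ge4^{-\xi}$ on $[0,1/2]$, on $\mathcal G$ every feasible available subset of $S$ is worth at most $(1-\alpha/4)r$.

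In both cases all feasible values are at most $r$. Take first $r$ and then $N$ large. $\square$

## 4 Conclusion

For monotone gross substitutes objectives and regular distributions, a matroid-constrained problem can be reduced to $O_{\varepsilon,p,A}(r)$ elements, using as many training functions, while losing an $\varepsilon$ fraction of its expected optimum. Curvature and generic submodularity ratio do not explain this: Theorem 1 covers functions of curvature $1$, whereas Theorem 3 rules out some functions whose parameters are arbitrarily close to those of a modular function.

Two questions remain. Size $\Omega(r/p)$ is necessary in general [11], and we do not know whether $O_{\varepsilon,A}(r/p)$ suffices in Theorem 1. Our proof also uses the integrality in Proposition 1(4), so it does not extend to several matroid constraints or to the general packing programs of [16].

## References

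1. Assadi, S., Khanna, S., Li, Y.: The stochastic matching problem with (very) few queries. In: EC (2016)
2. Azarmehr, A., Behnezhad, S., Ghafari, A., Rubinfeld, R.: Stochastic matching via in-n-out local computation algorithms. arXiv:2411.08805
3. Balkanski, E., Krause, A., Mirzasoleiman, B., Singer, Y.: Learning sparse combinatorial representations via two-stage submodular maximization. In: ICML, pp. 2207–2216 (2016)
4. Behnezhad, S., Derakhshan, M.: Stochastic weighted matching: $(1-\varepsilon)$ approximation. In: FOCS (2020)
5. Behnezhad, S., Derakhshan, M., Hajiaghayi, M.: Stochastic matching with few queries: $(1-\varepsilon)$ approximation. In: STOC (2020)
6. Bénilan, P., Crandall, M.G.: Completely accretive operators. In: Semigroup Theory and Evolution Equations. Dekker (1991)
7. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
8. Caputo, P., Menz, G., Tetali, P.: Approximate tensorization of entropy at high temperature. Ann. Fac. Sci. Toulouse Math. **24** (2015)
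9. Chang, H., Liu, Z., Li, P., Zhang, X.: Two-stage non-submodular maximization. In: TAMC 2022, LNCS 13571, pp. 272–280 (2022)
10. Chekuri, C., Vondrák, J., Zenklusen, R.: Submodular function maximization via the multilinear relaxation and contention resolution schemes. SIAM J. Comput. **43** (2014)
11. Dughmi, S., Kalayci, Y.H., Patel, N.: On sparsification of stochastic packing problems. arXiv:2211.07829
12. Fujishige, S., Yang, Z.: A note on Kelso and Crawford's gross substitutes condition. Math. Oper. Res. **28** (2003)
13. Gupta, M., Peng, R.: Fully dynamic $(1+\varepsilon)$-approximate matchings. In: FOCS (2013)
14. Goel, A., Kapralov, M., Khanna, S.: On the communication and streaming complexity of maximum bipartite matching. In: SODA (2012)
15. Karger, D.R., Klein, P.N., Tarjan, R.E.: A randomized linear-time algorithm to find minimum spanning trees. J. ACM **42** (1995)
16. Maehara, T., Yamaguchi, Y.: Stochastic packing integer programs with few queries. arXiv:1707.04020
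17. Murota, K.: Valuated matroid intersection I, II. SIAM J. Discrete Math. **9** (1996)
18. Murota, K.: Discrete Convex Analysis. SIAM (2003)
19. Stan, S., Zadimoghaddam, M., Krause, A., Karbasi, A.: Probabilistic submodular maximization in sub-linear time. In: ICML, pp. 3241–3250 (2017)
20. Settling the query complexity of weighted stochastic matching. arXiv:2612.26918 (2026)
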